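# CROSS-DOMAIN LOSSY COMPRESSION BETWEEN DENSITIES: THE HIGH-RESOLUTION PRICE OF CLASSIFICATION

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In cross-domain lossy compression, the reconstruction must follow a prescribed target law and remain informative about a label. Closed forms are known for Bernoulli and scalar Gaussian models, and in both of them distortion and classification do not compete at a fixed rate. We determine the high-resolution rate-distortion-classification (RDC) function, including its constant term, for arbitrary source and target densities on $\mathbb R^n$ with finite entropy and variance. We assume squared error, unlimited common randomness, and a piecewise Lipschitz condition on the label posterior. When the excess distortion and the excess classification loss vanish in a fixed ratio, the extra rate due to the label converges to an explicit log-determinant that compares the Fisher information of the label with the Hessian of the Brenier potential. This price is the same for one-shot and asymptotic coding, and no regularity of the transport map is needed. The formula extends to perception constraints and to one encoder serving several targets and labels. We also prove that, in the asymptotic problem, every finite label that depends on the source produces a strict distortion-classification tradeoff at every positive rate.

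## 1 INTRODUCTION

Rate-distortion functions can rarely be computed exactly. The classical theory is useful for general sources largely because of its high-resolution formulas: the Shannon lower bound gives the limiting rate in terms of differential entropy, and Zador's theorem gives the cost of coding one sample at a time.

Nguyen et al. (2026), building on Liu et al. (2022), formulated restoration with a downstream task as constrained optimal transport. An encoder compresses a degraded observation $X$. The decoder outputs $Y$ with a prescribed law $p_Y$, and the uncertainty $H(S|Y)$ of a label $S$ must stay below a level $C$. Their image experiments show that, at a fixed rate, better classification costs distortion. Their closed forms do not explain this. For Bernoulli and scalar Gaussian models, their RDC functions (Theorems A.2 and A.3) are each the maximum of a function of $D$ and a function of $C$. Wang et al. (2025) found the same behavior in the single-domain problem. This leaves open whether the observed conflict is fundamental, and what determines its size.

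We address both questions for sources and targets with densities, under squared error. The contributions are as follows.

• We find the RDC function up to $o(1)$ as the excess distortion and excess classification loss tend to zero in a fixed ratio, both one-shot and asymptotically (Theorems 1 and 2). The hypotheses are finite entropies and variances, and a piecewise Lipschitz label posterior. In this limit the two objectives conflict unless the Fisher matrix of the label is a constant multiple of the Brenier Hessian. The scalar Gaussian model is such an exception.

• For finite labels that are not independent of $X$, the asymptotic problem has a strict tradeoff at every positive rate. Improving on the classification loss of the distortion-optimal coupling by a small $\delta$ costs distortion of order exactly $\delta^2$ (Theorem 3).

• Under the same hypotheses as the first result, we obtain the high-resolution rate under a perception constraint (Theorem 4), and the rate of a single encoder serving finitely many targets and labels (Theorem 5).

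## 2 SYSTEM MODEL AND ONE-SHOT SETTING RESULTS

Logarithms are natural, $|v|_M^2=v^\top Mv$, and the dimension $n$ is fixed. We write $p_X,p_Y$ both for laws and for their densities. The label takes values in a standard Borel space, $\eta_x$ is its law given $X=x$, and $S\leftrightarrow X\leftrightarrow Y$ is a Markov chain. Set
$$D_{\min}=W_2^2(p_X,p_Y),\qquad C_{\min}=H(S|X).$$
The constraint $H(S|Y)\le C$ says that $I(S;X|Y)\le C-C_{\min}$. We read it in this form for labels that are not finite.

### 2.1 ONE-SHOT CONSTRAINED OPTIMAL TRANSPORT AT HIGH RESOLUTION

**Definition 1** (One-shot RDC function; Nguyen et al., 2026). *For a pair $(X,W)$, let $r_1(X;W)$ be the infimum of $H(f(X,U)\,|\,U)$ over seeds $U$ independent of $X$ and maps $f$ such that $(X,f(X,U))$ has the law of $(X,W)$. Define*
$$R^{(1)}(D,C)=\inf\{r_1(X;Y):\ Y\sim p_Y,\ \mathbb E|X-Y|^2\le D,\ H(S|Y)\le C\}.$$

**Assumption 1.** *The source and target have densities on $\mathbb R^n$, finite second moments, and finite differential entropies.*

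Let $T=\nabla\psi$ be the Brenier map from $p_X$ to $p_Y$. It is almost everywhere injective (Villani, 2003, Theorem 2.12), but it may be discontinuous. By Alexandrov's theorem, the convex function $\psi$ has a second-order expansion at $p_X$-almost every point. We call its Hessian $A(x)$. The Monge-Ampère identity $p_X=(p_Y\circ T)\det A$ holds $p_X$-almost everywhere (McCann, 1997). Hence
$$A(X)\succ0\ \text{a.s.},\qquad \mathbb E\log\det A(X)=h(Y)-h(X).\tag{1}$$

**Assumption 2.** *There is a measurable $\ell:\mathbb R^n\to\{1,2,\dots\}$ with $\mathbb E\,\ell(X)<\infty$ such that, whenever $\ell(x)=\ell(x')=l$ and $|x-x'|\le2^{-l}$, we have $\eta_x\ll\eta_{x'}$ and*
$$\left\|d\eta_x/d\eta_{x'}-1\right\|_{L^3(\eta_{x'})}\le2^l|x-x'|.$$

The posterior may therefore jump between level sets of $\ell$, and only the logarithm of its local Lipschitz constant must be integrable. Section 5 shows that under Gaussian noise the assumption holds for every label of the clean signal.

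Split $\mathbb R^n$ into countably many *cells*, each with a constant value $\ell=l$ and diameter at most $2^{-l}$. Choosing one point per cell shows that the laws $\eta_x$ have a common dominating measure. Let $\xi(x)\in L^2$ be the square root of the density of $\eta_x$. Since $|\sqrt t-1|\le|t-1|$, the map $\xi$ is $2^l$-Lipschitz on each cell. By the Kirszbraun and Rademacher theorems, it has a derivative $D\xi$ along the cell almost everywhere. The Fisher information matrix of the label is
$$J(x)=4\,D\xi(x)^*D\xi(x),\qquad \|J(x)\|\le4^{\ell(x)+1}.$$
For smooth class probabilities, $J=\sum_s\eta_x(s)\,\nabla\log\eta_x(s)\,\nabla\log\eta_x(s)^\top$.

**Definition 2** (Price of classification). *For $\gamma>0$,*
$$\Pi(\gamma)=\frac12\max_{0\le u\le1}\ \mathbb E\log\det\Big((1-u)I+\frac u\gamma A(X)^{-1}J(X)\Big).$$

We use Zador's entropy-constrained theorem in the form proved by Gray et al. (2002). There is a constant $b_n>0$, with $b_1=1/12$, such that for every $X$ with a bounded, boundedly supported density,
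$$\inf_Q\Big\{H(Q(X))+\frac{\mathbb E|X-Q(X)|^2}{2\varepsilon}\Big\}=h(X)+\frac n2\log\frac{e\,b_n}\varepsilon+o(1)\quad(\varepsilon\to0).\tag{2}$$
The infimum is over quantizers with countably many values.

**Theorem 1.** *Under Assumptions 1 and 2, for every fixed $\gamma>0$, as $\varepsilon\to0$,*
$$R^{(1)}\big(D_{\min}+n\varepsilon,\ C_{\min}+\tfrac12\gamma n\varepsilon\big)=\frac{h(X)+h(Y)}2+\frac n2\log\frac{b_n}\varepsilon+\Pi(\gamma)+o(1).$$

*Proof.* See Appendix A.2. □

The code first produces a copy $X'\sim p_X$ of the source and then outputs $T(X')$. Near $x$, the error $X'-X$ has covariance approximately $\varepsilon\big((1-u)A(x)+uJ(x)/\gamma\big)^{-1}$, where $u$ is the maximizer in Definition 2.

### 2.2 THE THREE REGIMES

Let $\lambda$ be a uniformly chosen eigenvalue of $A(X)^{-1}J(X)$. Put $\gamma_+=\mathbb E\lambda$ and $\gamma_-=1/\mathbb E[1/\lambda]$.

**Corollary 1.** *Under Assumptions 1 and 2, the following hold.*

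*(i) If $\gamma\ge\gamma_+$, then $\Pi(\gamma)=0$.*

*(ii) If $\gamma\le\gamma_-$, then $\Pi(\gamma)=\frac n2\mathbb E\log(\lambda/\gamma)$.*

*(iii) If $\gamma_-<\gamma<\gamma_+$, then $\Pi(\gamma)$ strictly exceeds both expressions. This interval is empty exactly when $J(X)=cA(X)$ a.s. for a constant $c\ge0$.*

*(iv) If $S$ has $k\ge2$ classes and $\gamma\le\gamma_+$, then $\Pi(\gamma)\le\frac{k-1}2\log(\gamma_+/\gamma)$.*

*Proof.* See Appendix A.5. □

In regime (i) the expansion depends only on $D$, and in regime (ii) only on $C$. Both constraints matter in regime (iii), which the earlier closed forms lack. By (iv), reducing the excess loss by a factor $t$ below its free level costs at most $\frac{k-1}2\log t$ nats in the limit, whatever the dimension.

## 3 ASYMPTOTIC SETTING RESULTS

### 3.1 THE HIGH-RESOLUTION RDC FUNCTION

**Definition 3** (Single-letter functions; Nguyen et al., 2026). *Define $R^{(\infty)}(D,C)$ as in Definition 1, with $r_1$ replaced by $r_\infty(X;W)=I(X;W)$. Let $D^{(\infty)}(R,C)$ be the infimum of $\mathbb E|X-Y|^2$ subject to $Y\sim p_Y$, $I(X;Y)\le R$ and $H(S|Y)\le C$.*

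**Theorem 2.** *Under Assumptions 1 and 2, for every fixed $\gamma>0$, as $\varepsilon\to0$,*
$$R^{(\infty)}\big(D_{\min}+n\varepsilon,\ C_{\min}+\tfrac12\gamma n\varepsilon\big)=\frac{h(X)+h(Y)}2-\frac n2\log(2\pi e\varepsilon)+\Pi(\gamma)+o(1).$$

*Proof.* See Appendix A.2. □

The one-shot penalty thus tends to $\frac n2\log(2\pi e\,b_n)$, independently of the source, the target and the label.

### 3.2 A STRICT TRADEOFF AT EVERY RATE

The next result needs neither high resolution nor Assumption 2.

**Theorem 3.** *Let $p_X,p_Y$ be densities with finite second moments. Let $S$ take finitely many values and not be independent of $X$. Fix $0<R<\infty$. A unique coupling minimizes distortion subject to $I(X;Y)\le R$. Let $D^*$ and $C^*$ be its distortion and classification loss. There are $c_1,c_2,\delta_0>0$ such that*
$$c_1\delta^2\le D^{(\infty)}(R,C^*-\delta)-D^*\le c_2\delta^2\qquad(0<\delta\le\delta_0).$$

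*Proof.* See Appendix A.4. □

So classification can always be improved without extra rate, and doing so always costs distortion. The scalar jointly Gaussian model shows that the finiteness of the label cannot simply be dropped.

### 3.3 PERCEPTION CONSTRAINTS

Let $R^{(\infty)}(D,P,C)$ be obtained by replacing $Y\sim p_Y$ with $\phi(p_X,p_Y)\le P$, where $\phi$ is any divergence with $\phi(p_X,p_X)=0$. The case $P=\infty$ is the ordinary RDC function.

**Theorem 4.** *Let the source satisfy Assumption 1 and the label Assumption 2. For fixed $\gamma>0$, uniformly in $P\in[0,\infty]$, as $\varepsilon\to0$,*
$$R^{(\infty)}\big(n\varepsilon,\ P,\ C_{\min}+\tfrac12\gamma n\varepsilon\big)=h(X)-\frac n2\log(2\pi e\varepsilon)+\Pi(\gamma)+o(1),$$
*where $\Pi$ is computed with $A=I$.*

*Proof.* See Appendix A.3. □

### 3.4 ONE ENCODER FOR SEVERAL TARGETS AND LABELS

Consider $m$ receivers. Receiver $i$ has a target $p_{Y_i}$, a label $S_i$, matrix fields $A_i,J_i$ as above, and fixed tolerances $d_i,c_i>0$. Define
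$$L_i=\frac{\mathbb E|X-Y_i|^2-W_2^2(p_X,p_{Y_i})}{d_i},\qquad L_{m+i}=\frac{2I(S_i;X|Y_i)}{c_i},$$
and $M_i=A_i/d_i$, $M_{m+i}=J_i/c_i$. For a probability vector $u\in\mathbb R^{2m}$, let
$$F(u)=\mathbb E\log\det\sum_{i=1}^{2m}u_iM_i(X).$$

**Theorem 5.** *Suppose Assumptions 1 and 2 hold for each receiver. Let $(r,g)$ be either $(r_1,b_n)$ or $(r_\infty,1/(2\pi e))$. As $\varepsilon\to0$, the infimum of $r(X;(Y_1,\dots,Y_m))$ subject to $Y_i\sim p_{Y_i}$ and $L_1,\dots,L_{2m}\le n\varepsilon$ equals*
$$h(X)+\frac n2\log\frac g\varepsilon+\frac12\max_uF(u)+o(1).$$

*Proof.* See Appendix A.2. □

## 4 RELATED WORKS

Liu et al. (2022) introduced entropy-constrained optimal transport for cross-domain compression, and Nguyen et al. (2026) added the classification constraint. Single-domain and universal versions appear in Wang et al. (2025) and Nguyen et al. (2025). Liu et al. (2019) and Fang et al. (2024) study tradeoffs for a fixed classifier, whose error is linear in the coupling. The loss $H(S|Y)$ considered here is concave in the coupling.

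Expected log-determinants are classical for a single smooth, locally quadratic distortion with unconstrained output (Linder & Zamir, 1999; Linder et al., 1999). Poor (1988) and Gupta & Hero (2003) analyze fine quantization for detection. Bonnasse-Gahot & Nadal (2008; 2025) identified the Fisher matrix of the class posterior as the quantity governing the loss of label information in low-noise neural codes. Stiles & Wornell (2026) derive a high-rate limit for a multitask bottleneck with constant task matrices. These works suggest the form of our formula. The theorems here add an exactly prescribed output law, simultaneous constraints, and a converse over all codes without smoothness of the densities or the transport map.

Without a label, the first two terms of Theorem 2 correspond to the small-noise expansion of entropic optimal transport (Erbar et al., 2015; Pal, 2024). Cardoso-Perelló et al. (2026) prove that expansion for $C^2$ potentials with two-sided Hessian bounds. Like them, we complete a symmetric partial coupling by a block construction, a device from Carlier et al. (2017). Our use of Minty's coordinates follows Carlier et al. (2023) and Malamut & Sylvestre (2023). We also use subtractive dither (Ziv, 1985), the Metropolis acceptance rule, and the optimality condition for D-optimal designs (Kiefer & Wolfowitz, 1960).

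## 5 EXAMPLES

**Scalar Gaussian model.** For a nondegenerate jointly Gaussian pair $(X,S)$ and a Gaussian target, $A$ and $J$ are constant scalars. Hence $\gamma_-=\gamma_+$, in agreement with Theorem A.3 of Nguyen et al. (2026).

**Two Gaussian classes.** Let $X=S\theta+N$, with $S=\pm1$ uniform, $\theta\ne0$, $N\sim\mathcal N(0,I)$, and $p_Y=p_X$. The log-odds are Lipschitz, so Assumption 2 holds with constant $\ell$. Here $J(x)=\operatorname{sech}^2\langle\theta,x\rangle\,\theta\theta^\top$, and
$$\Pi(\gamma)=\frac12\max_u\Big\{(n-1)\log(1-u)+\mathbb E\log\Big(1-u+\frac{u|\theta|^2}{\gamma}\operatorname{sech}^2\langle\theta,X\rangle\Big)\Big\}.$$
Regime (iii) is present even when $n=1$.

**Denoising.** Let $X=X_0+\sigma N$, where the clean signal $X_0\sim p_Y$ has a density with finite entropy and variance. Let $S$ be any label, with $N\sim\mathcal N(0,I)$ independent of $(X_0,S)$. Both assumptions then hold (Appendix A.5). For finitely many classes, differentiating the posterior gives
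$$J(x)=\sigma^{-4}\operatorname{Cov}\big(\mathbb E[X_0|X,S]\ \big|\ X=x\big).$$
The price of classification is thus set by the spread of the class-conditional denoisers, measured against $A$.

## 6 CONCLUSION

For densities and informative finite labels, distortion and classification conflict at every positive rate in the asymptotic problem. Under Assumptions 1 and 2, the high-resolution size of the conflict is determined by the spectrum of $A^{-1}J$, for both one-shot and asymptotic coding. The expansions hold for fixed $n$ and $\gamma$, and we give no convergence rate. Singular targets and limited common randomness are not covered.

## REFERENCES

L. Bonnasse-Gahot and J.-P. Nadal. Neural coding of categories: information efficiency and optimal population codes. *J. Comput. Neurosci.*, 2008.

L. Bonnasse-Gahot and J.-P. Nadal. Category learning in deep neural networks: information content and geometry of internal representations. arXiv:2510.19021, 2025.

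C. Cardoso-Perelló, A. González-Sanz, and M. Nutz. Sharp asymptotics for regularized optimal transport. arXiv:2607.18191, 2026.

G. Carlier, V. Duval, G. Peyré, and B. Schmitzer. Convergence of entropic schemes for optimal transport and gradient flows. *SIAM J. Math. Anal.*, 2017.

G. Carlier, P. Pegon, and L. Tamanini. Convergence rate of general entropic optimal transport costs. *Calc. Var. PDE*, 2023.

M. Erbar, J. Maas, and M. Renger. From large deviations to Wasserstein gradient flows in multiple dimensions. *Electron. Commun. Probab.*, 2015.

J. Fang, J. Mota, B. Lu, W. Zhang, and X. Hong. The rate-distortion-perception-classification tradeoff: joint source coding and modulation via inverse-domain GANs. arXiv:2312.14792, 2024.

R. Gray, T. Linder, and J. Li. A Lagrangian formulation of Zador's entropy-constrained quantization theorem. *IEEE Trans. Inf. Theory*, 2002.

R. Gupta and A. Hero. High-rate vector quantization for detection. *IEEE Trans. Inf. Theory*, 2003.

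J. Kiefer and J. Wolfowitz. The equivalence of two extremum problems. *Canad. J. Math.*, 1960.

T. Linder and R. Zamir. High-resolution source coding for non-difference distortion measures: the rate-distortion function. *IEEE Trans. Inf. Theory*, 1999.

T. Linder, R. Zamir, and K. Zeger. High-resolution source coding for non-difference distortion measures: multidimensional companding. *IEEE Trans. Inf. Theory*, 1999.

D. Liu, H. Zhang, and Z. Xiong. On the classification-distortion-perception tradeoff. *NeurIPS*, 2019.

H. Liu, G. Zhang, J. Chen, and A. Khisti. Lossy compression with distribution shift as entropy constrained optimal transport. *ICLR*, 2022.

H. Malamut and M. Sylvestre. Convergence rates of the regularized optimal transport: disentangling suboptimality and entropy. arXiv:2306.06940, 2023.

R. McCann. A convexity principle for interacting gases. *Adv. Math.*, 1997.

N. Nguyen, T. Nguyen, and B. Bose. A theory of universal rate-distortion-classification representations for lossy compression. arXiv:2504.09932, 2025.

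N. Nguyen, T. Nguyen, and B. Bose. Cross-domain lossy compression via rate- and classification-constrained optimal transport. 2026.

M. Nutz. *Introduction to Entropic Optimal Transport*. Lecture notes, 2022.

S. Pal. On the difference between entropic cost and the optimal transport cost. *Ann. Appl. Probab.*, 2024.

H. V. Poor. Fine quantization in signal detection and estimation. *IEEE Trans. Inf. Theory*, 1988.

N. Stiles and G. Wornell. Optimal multitask representations under a rate constraint: an information bottleneck analysis. arXiv:2610.30493, 2026.

C. Villani. *Topics in Optimal Transportation*. AMS, 2003.

Y. Wang, Y. Wu, S. Ma, and Y.-J. A. Zhang. Task-oriented lossy compression with data, perception, and classification constraints. arXiv:2405.04144; journal version, 2025.

J. Ziv. On universal quantization. *IEEE Trans. Inf. Theory*, 1985.

# Supplementary Material

## A THEORETICAL RESULTS

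The proof of Theorem 5 partitions the source space into finitely many pieces on which every loss is nearly quadratic, plus an exceptional set of small probability. Because the rate diverges, the exceptional set cannot be ignored. We bound its contribution from both sides with the exact coefficient of $\log(1/\varepsilon)$.

### A.1 SUPPORTING LEMMAS

We use the notation of Theorem 5. Let $T_i=\nabla\psi_i$ be the Brenier maps and $\boldsymbol\ell=(\ell_1,\dots,\ell_m)$. Put
$$B_i(x,y)=\psi_i(x)+\psi_i^*(y)-\langle x,y\rangle\ge0.$$
Kantorovich duality gives $L_i=2\,\mathbb EB_i(X,Y_i)/d_i$ for $i\le m$.

For a law $\rho$ with mean $\bar x_\rho$ and covariance $\Sigma_\rho$, let $\mathcal I_i(\rho)$ be the value of $I(X;S_i)$ when $X\sim\rho$. Define
$$\mathcal G_i(\rho)=\frac2{d_i}\Big(\int\psi_i\,d\rho-\psi_i(\bar x_\rho)\Big),\qquad\mathcal G_{m+i}(\rho)=\frac2{c_i}\mathcal I_i(\rho).$$

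**Lemma A.1.** *Fix one label. Suppose $\rho$ is carried by a set of diameter at most $2^{-l}$ on which $\ell=l$. For independent $x,x'\sim\rho$ and an absolute constant $\kappa$,*
$$\Big|\mathcal I(\rho)-\mathbb E\|\xi(x)-\xi(x')\|^2\Big|\le\kappa\,8^l\,\mathbb E|x-x'|^3.$$

*Proof.* Let $f\ge0$ satisfy $\mathbb Ef^2=1$. Pointwise, $f^2\log f^2-f^2+1$ differs from $2(f-1)^2$ by at most an absolute constant times $|f^2-1|^3$. Since $\mathbb E(f-1)^2\le2$, we also have
$$0\le\mathbb E(f-1)^2-\operatorname{Var}f=\tfrac14\big(\mathbb E(f-1)^2\big)^2\le\mathbb E|f^2-1|^3.$$
Hence $|\mathbb Ef^2\log f^2-2\operatorname{Var}f|\le\kappa\,\mathbb E|f^2-1|^3$.

Let $\bar\eta=\int\eta_x\,\rho(dx)$. For each label value $s$, apply this inequality to $f(x)=\sqrt{(d\eta_x/d\bar\eta)(s)}$, and integrate against $\bar\eta$. The error in the lemma is then at most $\kappa\,\mathbb E\|d\eta_x/d\bar\eta-1\|^3_{L^3(\bar\eta)}$. This $f$-divergence is convex in $\bar\eta$, so it can only increase if we replace $\bar\eta$ by $\eta_{x'}$ and average over $x'$. Assumption 2 finishes the proof. □

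**Lemma A.2** (Linearization). *Fix a probability vector $u$ such that $G=\sum_iu_iM_i$ is a.s. positive definite, and let $0<\delta<1/2$. There is a finite Borel partition $E_0,E_1,\dots$ of $\mathbb R^n$ with $\mathbb P(X\in E_0)\le\delta$ and the following properties. For $j\ge1$, the set $E_j$ is bounded and has positive probability, and on it $p_X$ is bounded and $\boldsymbol\ell$ is constant. There are matrices $M_{ij}\succeq0$, with $G_j=\sum_iu_iM_{ij}\succ0$, such that:*

*(a) $-\delta G_j\preceq M_i(x)-M_{ij}\preceq\delta G_j$ for $x\in E_j$ and $i\le2m$;*

*(b) $2B_i(x,T_i(x'))/d_i\le|x-x'|^2_{M_{ij}+\delta G_j}$ for $x,x'\in E_j$ and $i\le m$;*

*(c) $|\mathcal G_i(\rho)-\operatorname{tr}(M_{ij}\Sigma_\rho)|\le\delta\operatorname{tr}(G_j\Sigma_\rho)$ for every law $\rho$ on $E_j$ and $i\le2m$.*

*Proof.* By the Lusin and Egorov theorems, there is a compact set $E$ of probability at least $1-\delta$ with three properties:

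- The functions $p_X$ and $M_i$ are continuous on $E$, and the cell indices are locally constant on $E$.
- The matrix $G$ is uniformly positive definite on $E$.
- The second-order expansions of $\psi_i$, and the first-order expansions of $\xi_i$ along cells, hold uniformly over base points in $E$.

Given $\theta>0$, split $E$ into finitely many pieces of sufficiently small diameter. Put $E^c$ and all null pieces into $E_0$. Choose $x_j\in E_j$ and set $M_{ij}=M_i(x_j)$. Then (a) holds. Moreover, for $x,x'\in E_j$ and every $z$ with $|z-x'|\le\operatorname{diam}E_j$,
$$\Big|\psi_i(z)-\psi_i(x')-\langle T_i(x'),z-x'\rangle-\tfrac12|z-x'|^2_{A_i(x_j)}\Big|\le\theta|z-x'|^2,\tag{3}$$
$$\Big|\|\xi_i(x)-\xi_i(x')\|^2-\tfrac14|x-x'|^2_{J_i(x_j)}\Big|\le\theta|x-x'|^2.\tag{4}$$
For small $\theta$, (3) gives (b).

For (c), apply (3) with $z\sim\rho$ and with $z=\bar x_\rho$, subtract, and average over $x'\sim\rho$. The Jensen gap of $\psi_i$ is then within $3\theta\operatorname{tr}\Sigma_\rho$ of $\frac12\operatorname{tr}(A_i(x_j)\Sigma_\rho)$. By (4) and Lemma A.1, $\mathcal I_i(\rho)$ is within $2(\theta+\kappa8^{\ell_i}\operatorname{diam}E_j)\operatorname{tr}\Sigma_\rho$ of $\frac12\operatorname{tr}(J_i(x_j)\Sigma_\rho)$. On $E$, the function $\boldsymbol\ell$ is bounded and $G$ is bounded below. Taking $\theta$ and the diameters small enough gives (c). □

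**Lemma A.3** (Rate calculus). *Both $r_1$ and $r_\infty$ vanish on independent pairs and do not increase when a function is applied to $W$. Also $r_1\ge r_\infty$. For a discrete $V$, let $p_j=\mathbb P(V=j)$, and let $r^{[j]}$ be the rate of the law of $(X,W)$ given $V=j$. Then*
$$r(X;W)\le H(V)+\sum_jp_jr^{[j]}.\tag{5}$$
*If $V$ is a finite-valued function of $X$, then also*
$$r(X;W)\ge I(V;W)+\sum_jp_jr^{[j]}.\tag{6}$$

*Proof.* For $r_\infty$ these are standard consequences of the chain rule. For $r_1$, the first two claims follow from the definition, and $H(W|U)\ge I(X;W,U)\ge I(X;W)$.

For (5), generate $V$ from $X$ with one seed. Then apply a code for the law given $V$, using a separate independent seed for each value of $V$.

For (6), write $H(W|U)=I(V;W|U)+H(W|U,V)$. The first term equals $I(V;W,U)\ge I(V;W)$. The seed remains independent of $X$ given $V=j$, so $H(W|U,V=j)\ge r^{[j]}$. □

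**Lemma A.4** (The quadratic problem). *Let $X$ have a bounded, boundedly supported density $p$, and let $G\succ0$ be constant. Put $r^*=h(X)+\frac12\log\det(gG/\varepsilon)$.*

*(a) Uniformly in $W$, as $\varepsilon\to0$,*
$$r(X;W)+\frac1{2\varepsilon}\mathbb E\operatorname{tr}\big(G\operatorname{Cov}(X|W)\big)\ge r^*+\frac n2-o(1).$$

*(b) For every $\delta>0$ and all small $\varepsilon$, there is $X'\sim p$ with*
$$r(X;X')\le r^*+\delta,\qquad\mathbb E(X-X')(X-X')^\top\preceq(1+\delta)\varepsilon G^{-1}.$$

*Proof.* A linear change of variables reduces to $G=I$.

**Part (a).** For $r_\infty$, this is the Gaussian upper bound on $h(X|W)$. For $r_1$, write $W=f(X,U)$ and $\hat x(W)=\mathbb E[X|W]$. Apply (2) to the quantizer $\hat x(f(\cdot,U))$ for each value of the seed, and average.

**Part (b): the coupling.** Let $N$ be independent of $X$, with a fixed symmetric law and $\mathbb ENN^\top=I$. Propose $\tilde X=X+\sqrt\varepsilon N$, and accept $X'=\tilde X$ with probability $\min\{1,p(\tilde X)/p(X)\}$. The accepted part of the joint law is symmetric. Its two marginals therefore share a density $q_\varepsilon\le p$. Continuity of translations gives $q_\varepsilon\to p$ in $L^1$, so the acceptance probability $a$ tends to $1$.

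On rejection, draw $X'$ from $p-q_\varepsilon$, conditioned on the grid cube of side $\sqrt\varepsilon$ that contains $X$. Then $X'\sim p$ exactly, and the error matrix is at most $\varepsilon(1+n(1-a))I$. The acceptance flag costs $o(1)$ nats. Describing the cube on rejection costs at most $(1-a)\big(\frac n2\log\frac1\varepsilon+O(1)\big)$. It remains to choose $N$ so that the accepted part costs at most $ar^*+\delta/2+o(1)$.

**Mutual information.** Take $N$ Gaussian and condition on acceptance. Both marginals have density $q_\varepsilon/a$, whose entropy tends to $h(X)$ by bounded convergence. The joint density is at most $1/a$ times that of $(X,\tilde X)$. The joint entropy is therefore at least $h(X)+\frac n2\log(2\pi e\varepsilon)-o(1)$. So the conditional mutual information is at most $r^*+o(1)$.

**One-shot rate.** Apply (2) to the uniform law on the unit cube and use $\log t\le t-1$. This gives a quantizer whose entropy $H$ and mean squared error $e_2$ satisfy $H+\frac n2\log(e_2/n)<\frac n2\log b_n+\delta/2$. Merging a tail of cells makes it finite and preserves the inequality. After dilation, we have a finite quantizer $Q$ on a cube $[0,t)^n$ such that, for $U_0$ uniform on that cube,
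$$\mathbb E|Q(U_0)-U_0|^2=n,\qquad H(Q(U_0))\le n\log t+\tfrac n2\log b_n+\delta/2.$$
Extend it by $Q(v+tk)=Q(v)+tk$ for $k\in\mathbb Z^n$.

Let the seed contain $U_0$, an independent Haar orthogonal matrix $O$, and the randomness for acceptance and resampling. Set
$$\zeta=O^\top X/\sqrt\varepsilon+U_0,\qquad N=O(Q(\zeta)-\zeta).$$
The variable $\zeta\bmod t$ is uniform and independent of $(X,O)$, so $N$ has the required properties. Given the seed, $\tilde X=\sqrt\varepsilon\,O(Q(\zeta)-U_0)$ is determined by $Z_1=\lfloor\zeta/t\rfloor$ and $Z_2=Q(\zeta\bmod t)$.

The variable $Z_2$ has a fixed law on a finite set, so its entropy given acceptance tends to $H(Q(U_0))$. For $Z_1$, let $\bar p$ be the average of $p$ over the rotated and shifted cubes of side $t\sqrt\varepsilon$ that $Z_1$ indexes. Bounding entropy by cross-entropy, the cost of $Z_1$ on acceptance is at most
$$-an\log(t\sqrt\varepsilon)-\mathbb E\log\bar p(X)+(1-a)\log\|p\|_\infty.$$
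Lebesgue differentiation and bounded convergence give $-\mathbb E\log\bar p(X)\to h(X)$. The two costs sum to at most $ar^*+\delta/2+o(1)$. □

**Lemma A.5** (Optimal weights). *The function $F$ is finite whenever $u_1>0$, and it attains a finite maximum at some $u^*$. With $G=\sum_iu_i^*M_i$,*
$$\mathbb E\operatorname{tr}(G^{-1}M_i)\le n\qquad(i\le2m).\tag{7}$$

*Proof.* By monotonicity of $T_i$, the source is a $1$-Lipschitz function of $X+T_i(X)$. That variable therefore has a density, and it has a finite second moment. The Monge-Ampère identity for $\psi_i+|x|^2/2$ gives
$$\mathbb E\log\det(I+A_i)=h(X+T_i(X))-h(X)<\infty.$$
Together with $\|J_i\|\le4^{\ell_i+1}$, this shows that $\log\det(I+\sum_iM_i)$ is integrable. By Fatou's lemma, $F$ is upper semicontinuous and bounded above. By (1), it is finite when $u_1>0$. At a maximizer, $G$ is a.s. positive definite and
$$\mathbb E\log\det\big((1-\theta)I+\theta G^{-1}M_i\big)\le0\qquad(0<\theta<1).$$
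The integrand is at least $n\log(1-\theta)$. Divide by $\theta$ and apply Fatou's lemma as $\theta\to0$. □

### A.2 PROOF OF THEOREMS 1, 2 AND 5

Theorems 1 and 2 follow from Theorem 5 with $m=1$, $d_1=1$ and $c_1=\gamma$, because (1) gives $\frac12\max F=\frac12(h(Y)-h(X))+\Pi(\gamma)$.

To prove Theorem 5, fix $u$ with $F(u)$ finite and take the partition of Lemma A.2. Set $V=j$ on $E_j$ and $p_j=\mathbb P(V=j)$. Terms conditioned on $V=0$ are omitted if $p_0=0$.

We write $o_\delta(1)$ for a quantity that tends to zero with $\delta$, uniformly in $\varepsilon$ and in the code. The integral over $\{V=0\}$ of an integrable variable with a fixed law is $o_\delta(1)$. Applying this to $\log p_X(X)$ and $\log\det G(X)$, and using Lemma A.2(a), we get
$$H(V)+\sum_{j\ge1}p_j\Big[h(X|V=j)+\frac12\log\det\frac{gG_j}\varepsilon\Big]+\frac{np_0}2\log\frac1\varepsilon=h(X)+\frac n2\log\frac g\varepsilon+\frac{F(u)}2+o_\delta(1).\tag{8}$$

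**Achievability: the code.** Take $u=u^*$. On each $E_j$ with $j\ge1$, generate $X'$ by Lemma A.4(b), applied to the conditional source and the matrix $G_j$.

On $E_0$, put $Z=X+\sum_iT_i(X)$, $\bar\ell=\sum_i\ell_i(X)$, and
$$K=\Big(\boldsymbol\ell(X),\ \big\lfloor\lceil2^{\bar\ell}\sqrt{n/\varepsilon}\,\rceil Z\big\rfloor\Big).$$
Draw $X'$ as a conditionally independent copy of $X$ given $K$ and $V=0$.

Then $X'\sim p_X$, so $Y_i=T_i(X')$ has exactly the law $p_{Y_i}$. Each $Y_i$ determines $X'$ almost surely. Hence $L_{m+i}=\mathbb E\,\mathcal G_{m+i}(\rho_{X'})$, where $\rho_{X'}$ is the law of $X$ given $X'$.

**Achievability: the exceptional set.** Suppose $x,x'$ have the same value of $K$, and let $z,z'$ be their values of $Z$. Then $|z-z'|\le2^{-\bar\ell}\sqrt\varepsilon$, and
$$|x-x'|^2+\sum_i\langle T_i(x)-T_i(x'),x-x'\rangle=\langle z-z',x-x'\rangle.$$
Every term on the left is nonnegative. Thus $|x-x'|\le2^{-\bar\ell}\sqrt\varepsilon$, and each inner product in the sum is at most $\varepsilon$. By exchangeability,
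$$\mathbb E[2B_i(X,Y_i)\mid V=0]=\mathbb E[\langle T_i(X)-T_i(X'),X-X'\rangle\mid V=0]\le\varepsilon.$$
For $X'\in E_0$ and $\varepsilon\le1$, Lemma A.1 gives $\mathcal I_i(\rho_{X'})\le(1+\kappa)\varepsilon$. So $E_0$ contributes $O(\delta\varepsilon)$ to every loss.

By (5), the rate given $V=0$ is at most $H(K|V=0)$. The variable $K_0=(\boldsymbol\ell(X),\lfloor Z\rfloor)$ has a finite first moment, hence finite entropy. Cross-entropy against its unconditional law gives $p_0H(K_0|V=0)=o_\delta(1)$. Given $K_0$, the variable $K$ takes at most $\lceil2^{\bar\ell}\sqrt{n/\varepsilon}\,\rceil^n$ values. Since $\mathbb E\bar\ell<\infty$,
$$p_0H(K|V=0)\le\frac{np_0}2\log\frac1\varepsilon+o_\delta(1).\tag{9}$$

**Achievability: summation.** If $X'\in E_j$ with $j\ge1$, then $\rho_{X'}$ is carried by $E_j$. Its covariance is at most $\mathbb E[(X-X')(X-X')^\top|X']$. Lemma A.2(b) and (c) therefore give, for all $i\le2m$,
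$$L_i\le(1+\delta)\varepsilon\sum_{j\ge1}p_j\big[\operatorname{tr}(M_{ij}G_j^{-1})+n\delta\big]+O(\delta\varepsilon).$$
On $E_j$, part (a) gives $\operatorname{tr}(M_{ij}G_j^{-1})\le(1+\delta)\operatorname{tr}(M_iG^{-1})+n\delta$. By (7), $L_i\le(1+O(\delta))n\varepsilon$, with a constant depending only on $n$ and the tolerances.

By (5), (8) and (9), the rate is at most $h(X)+\frac n2\log(g/\varepsilon)+\frac12F(u^*)+o_\delta(1)$. Run the construction with $\varepsilon/(1+O(\delta))$ in place of $\varepsilon$. Letting $\varepsilon\to0$ and then $\delta\to0$ proves the upper bound.

**Converse: localization.** Fix any $u$ with $u_1>0$, and let $W=(Y_1,\dots,Y_m)$ be feasible. Let $\rho$ be the law of $X$ given $(W,V)$. Fenchel's inequality gives
$$\mathbb E[2B_i(X,Y_i)/d_i\mid W,V]\ge\mathcal G_i(\rho).$$
The Markov property gives $I(S_i;X|Y_i)\ge I(S_i;X|W,V)$, that is, $L_{m+i}\ge\mathbb E\,\mathcal G_{m+i}(\rho)$.

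We now bound $\sum_iu_iL_i\le n\varepsilon$ from below. On $\{V\ge1\}$ we use Lemma A.2(c). On $\{V=0\}$ we keep only the first distortion term. With $\alpha=u_1/d_1$, inequality (6) yields
$$\begin{aligned}r(X;W)+\frac n2\ \ge\ &I(V;Y_1)+\sum_{j\ge1}p_j\Big[r^{[j]}+\frac{1-\delta}{2\varepsilon}\mathbb E[\operatorname{tr}(G_j\Sigma_\rho)\mid V=j]\Big]\\&+p_0\Big[I(X;Y_1|V=0)+\frac\alpha\varepsilon\mathbb E[B_1(X,Y_1)\mid V=0]\Big].\end{aligned}\tag{10}$$
By Lemma A.4(a), the $j$th bracket is at least
$$h(X|V=j)+\tfrac12\log\det\big(g(1-\delta)G_j/\varepsilon\big)+\tfrac n2-o(1).$$

**Converse: the first term.** As $\varepsilon\to0$, the transport cost of $(X,Y_1)$ tends to its minimum. By tightness and uniqueness of the optimal plan, $(X,Y_1)$ converges in law to $(X,T_1(X))$. The law of $X$ is fixed, so we can approximate each $\mathbf 1_{E_j}$ in $L^1(p_X)$ by bounded continuous functions. It follows that $(V,Y_1)$ converges in law to $(V,T_1(X))$. Lower semicontinuity of mutual information and injectivity of $T_1$ give $I(V;Y_1)\to H(V)$.

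**Converse: the exceptional set.** Let $\mathsf P=(I+\partial\psi_1)^{-1}$ be the proximal map. Given $x,y$, put $x_0=\mathsf P(x+y)$ and $y_0=x+y-x_0\in\partial\psi_1(x_0)$. The subgradient inequalities for $\psi_1$ at $x_0$ and for $\psi_1^*$ at $y_0$ give
$$B_1(x,y)\ge-\langle x-x_0,y-y_0\rangle=|x-\mathsf P(x+y)|^2.$$
The function
$$(2\pi)^{-n/2}e^{-|x+y|^2/2}\cdot\Big(\frac\alpha{\pi\varepsilon}\Big)^{n/2}e^{-\alpha|x-\mathsf P(x+y)|^2/\varepsilon}$$
is a probability density on $\mathbb R^{2n}$. Cross-entropy against it shows that
$$h(X,Y_1|V=0)\le\frac n2\log\frac{2\pi^2\varepsilon}\alpha+\mathbb E\Big[|X|^2+|Y_1|^2+\frac\alpha\varepsilon B_1(X,Y_1)\ \Big|\ V=0\Big].$$
The density of $X$ given $V=0$ is at most $p_X/p_0$. Therefore
$$p_0h(X|V=0)\ge p_0\log p_0-\mathbb E[\mathbf 1_{V=0}\log p_X(X)]=o_\delta(1).$$
The same bound holds for $Y_1$, because its law is also fixed. Writing mutual information as the sum of the marginal entropies minus the joint entropy, the last term of (10) is at least $\frac{np_0}2\log\frac1\varepsilon-o_\delta(1)$. If the conditional pair has no density, that term is infinite.

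Combining these bounds with (8),
$$r(X;W)\ge h(X)+\frac n2\log\frac g\varepsilon+\frac{F(u)}2-o_\delta(1)-o(1).$$
Let $\varepsilon\to0$ and then $\delta\to0$. By concavity, the supremum of $F$ over $\{u_1>0\}$ equals $\max F$. □

### A.3 PROOF OF THEOREM 4

For the upper bound, apply Theorem 2 with $p_Y=p_X$. The resulting coupling is feasible for every $P$.

For the lower bound, take $P=\infty$ and repeat the converse above with $m=1$ and $\psi(x)=|x|^2/2$, so that $2B(x,y)=|x-y|^2$. The fixed target law was used in only two places.

First, it gave the convergence of $(X,Y)$ in law. Here $\mathbb E|X-Y|^2\to0$, so $(X,Y)$ converges to $(X,X)$ directly.

Second, it controlled the exceptional set. Here the Gaussian entropy bound gives
$$I(X;Y|V=0)+\frac\alpha{2\varepsilon}\mathbb E[|X-Y|^2\mid V=0]\ge h(X|V=0)-\frac n2\log\frac{2\pi\varepsilon}\alpha.$$
Multiplying by $p_0$ gives the required lower bound $\frac{np_0}2\log\frac1\varepsilon-o_\delta(1)$. □

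### A.4 PROOF OF THEOREM 3

Discard classes of probability zero, and regard $\eta_x$ as a vector in $\mathbb R^k$. Write $D(\pi)$ and $I(\pi)$ for the distortion and mutual information of a coupling $\pi$.

**The distortion-optimal coupling.** The function $R\mapsto D^{(\infty)}(R,\infty)$ is convex and nonincreasing. The infimum defining it is attained, by weak compactness and lower semicontinuity. It exceeds $D_{\min}$, because the Brenier plan has infinite mutual information. It tends to $D_{\min}$ as $R\to\infty$, by resampling within small cubes of $X+T(X)$ as in Appendix A.2.

It therefore has a subgradient $-2\tau<0$ at $R$. Any optimizer $\pi^*$ then minimizes $D(\pi)+2\tau I(\pi)$ and has $I(\pi^*)=R$. This entropic transport problem has a unique minimizer, of the form
$$\pi^*(dx,dy)=e^{a(x)+b(y)+\langle x,y\rangle/\tau}\,p_X(dx)\,p_Y(dy)$$
with $a\in L^1(p_X)$ and $b\in L^1(p_Y)$ (Nutz, 2022, Theorem 4.2). Consequently, every coupling satisfies
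$$\mathrm{KL}(\pi\|\pi^*)=I(\pi)-R+\frac{D(\pi)-D^*}{2\tau}.\tag{11}$$
Let $\rho_y\propto e^{a(x)+\langle x,y\rangle/\tau}p_X$ be the posterior of $X$ under $\pi^*$. Let $w(y)=\int\eta_x\,\rho_y(dx)$ be the posterior of $S$. All its entries are positive.

**Lower bound.** The function $t\mapsto-t^2\log t^2$ is $2$-Lipschitz on $[0,1]$. For probability vectors $v,v'$, it follows that
$$|H(v)-H(v')|\le2\sqrt k\,\|\sqrt v-\sqrt{v'}\|\le2\sqrt{k\,\mathrm{KL}(v\|v')}.$$
Suppose $I(\pi)\le R$ and $H_\pi(S|Y)\le C^*-\delta$. Average this inequality over $Y$, and use Jensen's inequality, data processing and (11). We obtain
$$\delta^2\le4k\,\mathrm{KL}(\pi\|\pi^*)\le\frac{2k}\tau\big(D(\pi)-D^*\big).$$

**Upper bound.** Consider signed measures $f(x)f'(y)\,p_X(dx)\,p_Y(dy)$, where $f,f'$ are bounded and have mean zero. Require that $|x|+|a(x)|$ be bounded on $\{f\ne0\}$, and that $|y|+|b(y)|+|\log w(y)|$ be bounded on $\{f'\ne0\}$. Let $\mathcal V$ be their linear span.

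On each finite-dimensional subspace of $\mathcal V$, small perturbations $\pi^*+\sigma$ are couplings, and $I(X;Y)$ and $H(S|Y)$ are smooth in $\sigma$. Their derivatives at zero are
$$\Lambda_1(\sigma)=\frac1\tau\int\langle x,y\rangle\,d\sigma,\qquad\Lambda_2(\sigma)=-\int\langle\eta_x,\log w(y)\rangle\,d\sigma.$$
We show below that these functionals are linearly independent. Granting this, choose $\sigma_1,\sigma_2\in\mathcal V$ with $\Lambda_1(\sigma_1)=0$, $\Lambda_2(\sigma_1)=-2$ and $\Lambda_1(\sigma_2)=-1$.

For a large constant $t$ and all small $\delta$, the coupling $\pi^*+\delta\sigma_1+t\delta^2\sigma_2$ has mutual information at most $R$ and classification loss at most $C^*-\delta$. Its distortion is $D^*+2\tau t\delta^2$, which is the upper bound.

**Linear independence.** Since $X$ and $Y$ have densities, $\Lambda_1\ne0$. Suppose that $\Lambda_2=-\beta\Lambda_1$. The kernel $\langle\eta_x,\log w(y)\rangle-\beta\langle x,y\rangle/\tau$ is then orthogonal to all the products above. On each product of sets with the stated bounds, it is therefore a.e. a function of $x$ plus a function of $y$. By Fubini's theorem, there are $x_0,y_0$ such that, for $p_X\otimes p_Y$-almost every $(x,y)$,
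$$\langle\eta_x-\eta_{x_0},\ \log w(y)-\log w(y_0)\rangle=\frac\beta\tau\langle x-x_0,\ y-y_0\rangle.\tag{12}$$

**Case 1: $\beta=0$.** Integrating (12) against $\rho_y-\rho_{y_0}$ gives
$$\langle w(y)-w(y_0),\ \log w(y)-\log w(y_0)\rangle=0,$$
so $w(y)=w(y_0)$ for $p_Y$-almost every $y$. Thus the Laplace transform of $(\eta_x-w(y_0))e^{a(x)}p_X(x)$ converges absolutely and vanishes on a set of positive Lebesgue measure. By analyticity, it vanishes on the interior of the convex hull of that set. Uniqueness of Laplace transforms makes $\eta_X$ a.s. constant. Then $S$ is independent of $X$, a contradiction.

**Case 2: $\beta\ne0$.** Choose $n$ values of $y$ for which (12) holds for almost every $x$ and the vectors $y-y_0$ are linearly independent. The left side is bounded in $x$, so $X$ is bounded. Then $\rho_y$ and $w(y)$ are defined and real-analytic for all $y\in\mathbb R^n$. Hence, for almost every $x$, (12) extends to all $y$. It can be rewritten as
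$$\langle\eta_x,\ \log w(y)-\log w(y_0)\rangle=\beta\log\frac{d\rho_y}{d\rho_{y_0}}(x)+\chi(y),$$
where $\chi$ is smooth and $\chi(y_0)=0$.

Differentiate in $y$ and integrate against $\rho_y$. Both score terms have mean zero, so $\nabla\chi=0$ and $\chi=0$. Integrating the identity itself against $\rho_y$ now gives
$$\mathrm{KL}\big(w(y)\|w(y_0)\big)=\beta\,\mathrm{KL}(\rho_y\|\rho_{y_0})\qquad\text{for all }y.$$
The left side is at most $\max_s\log(1/w_s(y_0))$.

Now let $y=y_0+te_1$ with $t\to\infty$. For each $\theta>0$, the $\rho_y$-probability of the slab $\{x_1>\operatorname{ess\,sup}X_1-\theta\}$ tends to $1$. Its $\rho_{y_0}$-probability tends to $0$ with $\theta$, because $X$ has a density. Hence $\mathrm{KL}(\rho_y\|\rho_{y_0})\to\infty$, a contradiction. □

### A.5 PROOF OF COROLLARY 1 AND THE DENOISING EXAMPLE

**Corollary 1.** We have $\Pi(\gamma)=\frac n2\max_uf(u)$, where $f(u)=\mathbb E\log(1-u+u\lambda/\gamma)$ is concave. By monotone convergence,
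$$f'(0+)=\mathbb E\lambda/\gamma-1,\qquad f'(1-)=1-\gamma\,\mathbb E[1/\lambda].$$
The signs of these derivatives give the three regimes. The arithmetic and harmonic means of $\lambda$ agree exactly when $\lambda$ is a.s. constant. Since $A^{-1}J$ is diagonalizable, this is equivalent to $J=cA$.

For (iv), we may assume $\gamma_+<\infty$. The map $\xi$ takes values in the unit sphere of $\mathbb R^k$, so $J$ has rank at most $q=\min\{k-1,n\}$ almost everywhere. Jensen's inequality and $\gamma\le\gamma_+$ give
$$\begin{aligned}nf(u)&\le(n-q)\log(1-u)+q\log\Big(1-u+\frac{un\gamma_+}{q\gamma}\Big)\\&\le q\log\frac{\gamma_+}\gamma+\Big[(n-q)\log(1-u)+q\log\Big(1-u+\frac{un}q\Big)\Big].\end{aligned}$$
The bracket is nonpositive by concavity of the logarithm. □

**Denoising.** The source has a bounded density and finite variance, so Assumption 1 holds. Let $P_x$ be the law of $X_0$ given $X=x$. Bayes' formula and Jensen's inequality give
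$$\mathbb E_{P_x}e^{|x-X_0|^2/2\sigma^2}=\Big(\mathbb Ee^{-|x-X_0|^2/2\sigma^2}\Big)^{-1}\le e^{\mathbb E|x-X_0|^2/2\sigma^2}.$$
Under $P_x$, the variable $|X_0|$ is therefore sub-Gaussian with scale $O(1+|x|)$.

The ratio $dP_x/dP_{x'}$ is proportional to $e^{\langle x-x',X_0\rangle/\sigma^2}$. For a large constant $\kappa'$, its $L^3(P_{x'})$ distance from $1$ is thus at most $\kappa'(1+|x'|)|x-x'|$ whenever this quantity is at most $1$. By data processing, the same bound holds for $d\eta_x/d\eta_{x'}$. Assumption 2 follows with $\ell(x)=\lceil\log_2(\kappa'(1+|x|))\rceil$. □
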